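# Characterizing α-Submodular Functions with Link Functions of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Set function models that obey diminishing returns by construction are attractive for subset selection, because greedy algorithms maximize them with a guarantee. De and Chakrabarti showed that a scalar link applied to a modular function is monotone $\alpha$-submodular on sets of size at most $k$, provided that the link satisfies a second-order differential inequality. That result is only a sufficient condition. In this work, we turn it into a two-way characterization. We first state the exact condition on a link with any number $d$ of modular inputs. Next, we prove a converse: every monotone $\alpha$-submodular function on $n$ elements is approximated by such a model on all sets of size at most $k$, with the same $\alpha$ and with $d$ logarithmic in $n$. Finally, we prove lower bounds. For fixed $\alpha$ and small fixed $\epsilon$, the optimal $d$ is $\Theta(k\log(n/k))$ for additive error $\epsilon$ per element, $k^{\Theta(1/\epsilon)}\log n$ for relative error $\epsilon$, and $\Theta(n)$ for exact representation. For submodular functions, the exponent of $k$ in the second bound is $1/\epsilon$ up to an additive constant.

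## 1 Introduction

Submodular and approximately submodular functions are standard models of diversity and coverage. To learn one from data, it is common to sum nonnegative features over the input set and pass the sum through a shape-constrained function, which we call a *link*. The main theorem of De and Chakrabarti [1] supports this design. It states that, for $m:V\to[0,1]$, the function $\varphi(\sum_{s\in S}m(s))$ is monotone $\alpha$-submodular for $|S|\le k$ whenever $\varphi$ is increasing and

$$\varphi''(x)\le \tfrac1k\log(1/\alpha)\,\varphi'(x). \tag{1}$$

A full characterization must answer two further questions. Which links are valid? And do valid links reach all monotone $\alpha$-submodular functions? The second question has a trivial answer if the link receives one input per element of $V$, since one can use the multilinear extension [2]. The real issue is how many inputs are needed.

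### 1.1 Our contributions

We answer both questions for every $\alpha\in(0,1]$.

**The exact condition on the link.** A smooth link $\Phi$ of $d$ variables is valid exactly when $\nabla\Phi(x)\ge\alpha\nabla\Phi(y)\ge0$ for $x\le y$ (Proposition 1). This elementary fact contains the theorem of [1].

**A converse with optimal dimension.** Our main result (Theorem 2) bounds, from both sides, the dimension needed to reach every monotone $\alpha$-submodular function on sets of size at most $k$.

*— Additive error.* The dimension is $\Theta(k\log(n/k))$, and one feature map serves all target functions.

*— Relative error.* The dimension is $k^{\Theta(1/\epsilon)}\log n$. In particular, no bound of the form $\mathrm{poly}(k,1/\epsilon)\log n$ is possible.

*— Exact representation.* The dimension lies between $n/2$ and $n$, already for $k=2$.

To our knowledge, no upper bound below $n$ was previously known in the first two regimes, even for $\alpha=1$. The main technical step is a monotone decoder for expander codes that preserves $\alpha$-submodularity with no loss in $\alpha$.

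## 2 Related work

**Approximate submodularity.** The notion of $\alpha$-submodularity goes back to Lehmann et al. [3]. The gradient condition above is the weak DR-submodularity of Hassani et al. [4]. Composition rules for $\alpha=1$ appear in [5, 6]. These rules show that certain models are submodular, whereas our main result goes in the opposite direction.

**Deep submodular functions.** Bilmes and Bai [5] showed that deep submodular functions do not include all monotone submodular functions. Hosseini et al. [7] obtain all monotone set functions by taking minima of such networks, but the resulting models need not be submodular. Every model considered here is $\alpha$-submodular.

**Deep set functions.** The latent dimension of sum-pooling networks [8] has been studied for continuous outer functions [9, 10]. Closest to our question, Sarangi et al. [11] study embeddings that preserve and detect inclusion among multisets of size at most $k$, and derive universal monotone models. For $2\le k<n/2$, they place the dimension between $\max\{2k,\log_2\log_3n\}$ and $(k+2)^{k+2}\log n$. None of these works imposes diminishing returns on the outer function. One of our lower bounds selects a maximizing element for each coordinate, as in [11].

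**Expanders and submodular functions.** The closest technical precursor is the matroid construction of Balcan and Harvey [12], which prescribes the ranks of the individual members of a lossless expander family. Our construction for $\alpha=1$ adapts their formula so that unions of members follow an arbitrary monotone submodular function. The case $\alpha<1$ needs a different construction. Expander embeddings of dimension $O(k\log(n/k))$ are familiar from sparse recovery [13]. We also use the monotonicity of submodular minimizers [14], the shifting technique [15], and the rank formula of elementary split matroids [16]. Lemma 6 is similar in spirit to the decision tree approximations of Feldman et al. [17]. We prove the versions we need.

## 3 Characterization of monotone α-submodular functions

In this section, we set up the models, state the main theorem, and describe the constructions behind its upper bounds.

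### 3.1 Notation and preliminary results

Let $V=\{1,\dots,n\}$. We write $S+s=S\cup\{s\}$ and $F(s\mid S)=F(S+s)-F(S)$. All set functions are normalized, so $F(\emptyset)=0$. We call $F$ *monotone $\alpha$-submodular* if

$$F(s\mid S)\ge\alpha F(s\mid T)\ge0\qquad\text{for all }S\subseteq T,\ s\notin T.$$

Vectors are compared coordinatewise, and $\Phi(w\mid x)=\Phi(x+w)-\Phi(x)$. A function $\Phi$ on $[0,k]^d$ or $\mathbb R_+^d$ is an *$\alpha$-link* if $\Phi(0)=0$ and

$$\Phi(w\mid x)\ge\alpha\,\Phi(w\mid y)\ge0 \tag{2}$$

whenever $w\ge0$, $0\le x\le y$, and $y+w$ is in the domain. A *model of dimension $d\ge1$* is a set function

$$G(S)=\Phi(m(S)),\qquad m(S)=\sum_{s\in S}m(s),$$

where $m:V\to[0,1]^d$ and $\Phi$ is an $\alpha$-link on $[0,k]^d$. The following result shows that (2) is the right requirement (proven in Appendix B.1).

**Proposition 1.** *Let $\Phi:[0,k]^d\to\mathbb R$ satisfy $\Phi(0)=0$. The following are equivalent.*

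1. *$\Phi$ is an $\alpha$-link.*
2. *For every finite $V$ and every $m:V\to[0,1]^d$, the function $\Phi(m(S))$ is monotone $\alpha$-submodular on the sets with $m(S)\in[0,k]^d$. These include all sets with $|S|\le k$.*

*If $\Phi$ is continuously differentiable, both are equivalent to $\nabla\Phi(x)\ge\alpha\nabla\Phi(y)\ge0$ for all $x\le y$.*

Inequality (1) gives $\varphi'(y)\le\alpha^{-(y-x)/k}\varphi'(x)\le\varphi'(x)/\alpha$ for $0\le x\le y\le k$. Hence Proposition 1 contains the theorem of [1]. For $\alpha<1$, the containment is strict even when $d=1$. Indeed, $\varphi'(x)=\frac{1+\alpha}2+\frac{1-\alpha}2\sin(\omega x)$ defines an $\alpha$-link that violates (1) for large $\omega$.

**Two conventions.** A link on the box extends to $\mathbb R_+^d$ by $\Phi(\min(x,k))$ (Appendix B.1). Conversely, a link on $\mathbb R_+^d$ with arbitrary nonnegative features becomes a model after rescaling. We therefore work on $\mathbb R_+^d$.

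For a set function $H$, let $\widehat H(z)$ be its multilinear extension. This is the expected value of $H$ on a random set that contains each $j$ independently with probability $z_j$. The derivative $\partial_j\widehat H$ is the expected gain of $j$ over the other sampled elements. If $H$ is monotone $\alpha$-submodular, coupling the random sets gives

$$\partial_j\widehat H(z)\ge\alpha\,\partial_j\widehat H(z')\ge0\qquad(z\le z'). \tag{3}$$

Fix a smooth, nondecreasing, concave $\sigma$ with $\sigma(0)=0$ and $\sigma=1$ on $[1,\infty)$. By (3), the *lift* $\widehat H(\sigma(x_1),\dots,\sigma(x_d))$ of such an $H$ on $2^{[d]}$ is a smooth $\alpha$-link. At a sum of indicator vectors, it equals the value of $H$ on the union of the corresponding sets.

### 3.2 The converse and its optimal dimension

Let $d_{\rm add}$, $d_{\rm rel}$ and $d_{\rm ex}$ be the least dimensions in which every monotone $\alpha$-submodular $F:2^V\to\mathbb R$ has a model $G$ satisfying the respective condition for all $|S|\le k$:

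$$
\begin{aligned}
d_{\rm add}:&\quad |G(S)-F(S)|\le\epsilon|S|\max_{s\in V}F(\{s\}),\\
d_{\rm rel}:&\quad F(S)\le G(S)\le(1+\epsilon)F(S),\\
d_{\rm ex}:&\quad G(S)=F(S).
\end{aligned}
$$

**Theorem 2.** *Let $0<\alpha\le1$ and $0<\epsilon\le\alpha/20$. There are constants $c_1,c_2>0$, depending only on $\alpha$ and $\epsilon$, such that the following hold.*

*(i) If $k\ge2$ and $n\ge2^{10}k$, then*
$$c_1\,k\log(n/k)\le d_{\rm add}\le c_2\,k\log(n/k).$$

*(ii) If $k\ge3$ and $n\ge k^{2/\epsilon}$, then*
$$c_1\,k^{\alpha/\epsilon-11}\log n\le d_{\rm rel}\le c_2\,k^{2/\epsilon+12}\log n.$$
*For $\alpha=1$, the upper bound improves to $c_2\,k^{1/\epsilon+12}\log n$.*

*(iii) If $k\ge2$, then $n/2\le d_{\rm ex}\le n$.*

*The upper bounds are attained by smooth links. They hold for all $2\le k\le n$ if each logarithm is replaced by $\log(en/k)$.*

**Overview of the upper bounds.** We encode each element $s$ by a set $A_s\subseteq[d]$. We then build a monotone $\alpha$-submodular $H$ on all of $2^{[d]}$ whose value at $A(S)=\bigcup_{s\in S}A_s$ is close to $F(S)$.

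Write $a_s=|A_s|$ and $a(T)=\sum_{s\in T}a_s$. Fix $0<\delta\le1/8$ and $B\ge1$, and put $\tau=2B/\delta$. Call $T\subseteq V$ *feasible* if $a(T)\le2\tau$. In Sections 3.3 and 3.4, we assume

$$a_s\ge1/\delta,\qquad F(s\mid S)\le a_s,\qquad |A(T)|\ge(1-\delta)a(T)\ \text{ for feasible }T. \tag{4}$$

The cost of explaining $X\subseteq[d]$ by $T\subseteq V$ is

$$E_t(X,T)=|X\cup A(T)|-(1-t)\,a(T).$$

### 3.3 Monotone submodular functions

For $\alpha=1$, we minimize over explanations and truncate:

$$Q(X)=\min_{T\text{ feasible}}\{F(T)+E_{2\delta}(X,T)\},\qquad H(X)=\min\{Q(X),B\}.$$

**Proposition 3.** *If $F$ is monotone submodular and (4) holds, then $H$ is monotone submodular. Moreover, $|H(A(S))-F(S)|\le2\delta\,a(S)$ whenever $a(S)\le B$.*

The proof (Appendix B.2) takes unions and intersections of minimizers, which requires exact submodularity of $F$.

### 3.4 Monotone α-submodular functions

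For $\alpha<1$, we decode $X$ without reference to $F$. For $t\in[2\delta,4\delta]$, let

$$R_t(X)=\min_{T\text{ feasible}}E_t(X,T).$$

Call $X$ *light* if $R_{4\delta}(X)\le2B$. For light $X$, there is a largest minimizer $T_t(X)$ (Lemma 7). Define $z^t(X)\in[0,1]^V$ by

$$z_s^t(X)=\frac{\big|A_s\cap\big(X\cup A(T_t(X)\setminus\{s\})\big)\big|}{a_s}\quad\text{for }s\in T_t(X),$$

and $z^t_s(X)=0$ otherwise. Thus a coordinate shared by two decoded elements counts as present for both, whether or not it belongs to $X$. This makes the decoder monotone and gives shared coordinates zero gain. With $\kappa=7/(1-\alpha)$, set

$$P(X)=\frac1\delta\int_{2\delta}^{3\delta}\widehat F(z^t(X))\,dt,\qquad Q(X)=P(X)+\kappa R_{4\delta}(X).$$

Finally, let $H(X)=\min\{Q(X),B\}$ for light $X$, and $H(X)=B$ otherwise.

Averaging over $t$ bounds the gains of $P$, even when one new coordinate causes many elements to be decoded. The term $\kappa R_{4\delta}$ gives each coordinate a large gain until an element containing it has been decoded. From then on, its gain is governed by $F$. This yields the following result (proven in Appendix B.3).

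**Proposition 4.** *If $F$ is monotone $\alpha$-submodular with $\alpha<1$ and (4) holds, then $H$ is monotone $\alpha$-submodular. Moreover, $|H(A(S))-F(S)|\le4(\kappa+1)\delta\,a(S)$ whenever $a(S)\le B$.*

### 3.5 Choice of the features

Random sets satisfy the expansion condition in (4). This gives a weighted compression result (proven in Appendix B.4).

**Proposition 5.** *Let $F$ be monotone $\alpha$-submodular on at most $n$ elements, with $F(s\mid S)\le v_s$ for integers $1\le v_s\le W$. Let $1\le k\le n$ and $0<\eta\le1$. For some*
$$d=d(\alpha,\eta,k,W,n)=O_\alpha\big(\eta^{-3}kW\log(en/k)\big),$$
*there are sets $A_s\subseteq[d]$ and a monotone $\alpha$-submodular $H:2^{[d]}\to[0,2kW]$ such that*
$$|H(A(S))-F(S)|\le\eta\sum_{s\in S}v_s\qquad(|S|\le k).$$
*The sets $A_s$ depend on $F$ only through the weights $v_s$.*

For the upper bound in Theorem 2(i), scale a nonzero $F$ so that $\max_sF(\{s\})=\alpha$. All gains are then at most $1$. Apply Proposition 5 with $W=1$ and $\eta=\alpha\epsilon$, put $m(s)=\mathbf 1_{A_s}$, and lift $H$. For the upper bound in (iii), lift $F$ itself.

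Part (ii) must handle singleton values that differ by arbitrary factors. We average restrictions of $F$ to overlapping windows of scales, compress each window, and let distant windows share coordinates (Appendix B.5).

## 4 Lower bounds on the dimension

The lower bounds allow arbitrary real features and assume no continuity of the link. The first two rest on a quantization lemma. All proofs are in Appendix C.

**Lemma 6.** *Let $\Phi$ be an $\alpha$-link on $\mathbb R_+^d$, let $\mathcal X$ be a finite set on which $\Phi\le L$, and let $\gamma>0$. There is a set $\mathcal Y\subset\mathbb R_+^d$ of size at most $\big(e(1+L/(\alpha\gamma))\big)^d$ such that every $x\in\mathcal X$ has some $y\in\mathcal Y$ with $y\le x$ and $\Phi(y)\ge\Phi(x)-\gamma$.*

**Additive error.** Submodular functions can take high and low values in any pattern on a large code of $k$-element sets. Lemma 6 limits the number of patterns that models of small dimension can produce.

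**Relative error.** We use coverage functions on trees of height about $\alpha/\epsilon$. Each node adds little value to its children, and these errors only add up over the levels. This forces some leaf of each tree to carry value on very few coordinates. Lemma 6 then bounds the number of trees.

**Exact representation.** The function $F(S)=\max S$ needs a new coordinate for every two elements.

**Consequences for existing architectures.** Nonnegative combinations preserve (2). So does composition with a normalized nondecreasing concave $\phi$, because $u\le v$ and $p\ge\alpha q\ge0$ imply

$$\phi(u+p)-\phi(u)\ge\alpha[\phi(u+q)-\phi(u)]\ge\alpha[\phi(v+q)-\phi(v)].$$

Hence the monotone recursions of [1] with $N$ steps are models of dimension $N+1$. Likewise, a monotone deep submodular function that reads $d$ nonnegative modular functions is a model of dimension $d$. The lower bounds apply to both, whatever activations are learned.

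## 5 Conclusion

We extended the sufficient condition of [1] to a characterization with a quantitative converse. Logarithmically many modular features suffice to approximate every monotone $\alpha$-submodular function on small sets, without giving up $\alpha$-submodularity. Two questions remain open: the exact exponent in Theorem 2(ii) for $\alpha<1$, and the optimal dependence on $\epsilon$ in Theorem 2(i).

# Appendix

## A Limitations

Our theorems concern the number of modular inputs. They do not assert that the link has a small network or can be trained efficiently. The constant in Proposition 5 grows as $(1-\alpha)^{-3}$ when $\alpha$ approaches $1$ from below, although it is absolute at $\alpha=1$. Non-monotone functions are not treated.

## B Proofs of the results in Section 3

### B.1 Proof of Proposition 1

To obtain statement 2 from statement 1, take $x=m(S)$, $y=m(T)$ and $w=m(s)$ in (2).

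Conversely, let $x\le y$ and $w\in[0,1]^d$, with $y+w\in[0,k]^d$. Let $S$ consist of $k$ elements with feature $x/k$. Form $T$ by adding $k$ elements with feature $(y-x)/k$, and let one more element have feature $w$. Statement 2 then gives (2). For a general $w$, sum over $k$ steps of size $w/k$.

In the differentiable case, take $w=te_j$ and let $t\downarrow0$ to get the gradient condition. It extends to the boundary by continuity. Conversely, integrating the gradient condition along the parallel segments from $x$ and $y$ in direction $w$ gives (2). ∎

*Extension to the orthant.* By telescoping, it suffices to check (2) for $w=te_j$. Put $\bar x=\min(x,k)$ and $t_x=\min(t,k-\bar x_j)$. The increment of the extension at $x$ is $\Phi(t_xe_j\mid\bar x)$. If $x\le y$, then $t_x\ge t_y$, so

$$\Phi(t_xe_j\mid\bar x)\ge\Phi(t_ye_j\mid\bar x)\ge\alpha\Phi(t_ye_j\mid\bar y)\ge0.$$

### B.2 Proof of Proposition 3

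We begin with three facts that are also used in Appendix B.3.

*Size of explanations.* By (4), every feasible $T$ satisfies
$$E_t(X,T)\ge(t-\delta)a(T). \tag{5}$$
Thus $t\ge2\delta$ and $E_t(X,T)\le2B$ imply $a(T)\le\tau$. The union of two such sets is feasible.

*Joint submodularity.* Since $E_t$ is a coverage function minus a modular function,
$$E_t(X,T)+E_t(X',T')\ge E_t(X\cup X',T\cup T')+E_t(X\cap X',T\cap T'). \tag{6}$$

*Truncation.* If $Q(X)\le Q(Y)<B$ and $Q(j\mid X)\ge\alpha Q(j\mid Y)\ge0$, then
$$\min\{Q(j\mid X),B-Q(X)\}\ge\alpha\min\{Q(j\mid Y),B-Q(Y)\}. \tag{7}$$
The two minima are the gains of $j$ for $\min\{Q,B\}$.

Now take $Q$ as in Section 3.3. It is normalized by (5), and its gains lie in $[0,1]$. Let $X\subseteq Y$ and $j\notin Y$. If $Q(Y)\ge B$, then $H(j\mid Y)=0$ and there is nothing to prove. Otherwise, $Q(X+j)$ and $Q(Y)$ are at most $2B$, so their minimizers have a feasible union. By (6) and the submodularity of $F$,

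$$Q(X+j)+Q(Y)\ge Q(Y+j)+Q(X).$$

Together with (7), this shows that $H$ is submodular.

Let $a(S)\le B$. Choosing $T=S$ gives $Q(A(S))\le F(S)+2\delta a(S)\le2B$. Hence any minimizer $T$ has $a(T)\le\tau$, and $S\cup T$ is feasible. By (4),

$$Q(A(S))\ge F(T)+(1-\delta)a(S\setminus T)\ge F(S\cup T)-\delta a(S)\ge F(S)-\delta a(S).$$

Truncating at $B\ge F(S)$ does not increase the error. ∎

### B.3 Proof of Proposition 4

Each $R_t$ is normalized and has gains in $[0,1]$, and $R_t(X)$ is nondecreasing in $t$. Subsets of light sets are light. By (5), for light $X$ and $t\in[2\delta,4\delta]$, every minimizer $T$ has $a(T)\le\tau$.

**Lemma 7.** *Let $t\in[2\delta,4\delta]$. In (b)–(d), assume that $j\notin X$ and that $X+j$ is light.*

*(a) Each light $X$ has a largest minimizer $T_t(X)$. If $X\subseteq Y$ and $Y$ is light, then $T_t(X)\subseteq T_t(Y)$.*

*(b) If $j\in A(T_t(X))$, then $T_t(X+j)=T_t(X)$.*

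*(c) If $R_{4\delta}(j\mid X)<1$, then some $s$ with $j\in A_s$ belongs to $T_t(X)$ for every $t\in[2\delta,3\delta]$.*

*(d) $\int_{2\delta}^{3\delta}\big[a(T_t(X+j))-a(T_t(X))\big]\,dt\le1$.*

*Proof.* Let $T$ and $T'$ be minimizers for $(X,t)$ and $(X',t')$, where $X$ and $X'$ are light. Then $T\cup T'$ is feasible. With $J=T\setminus T'$, we have

$$
\begin{aligned}
E_{t'}(X',T\cup T')-E_{t'}(X',T')&=|A(J)\setminus(X'\cup A(T'))|-(1-t')a(J),\\
0\ge E_t(X,T)-E_t(X,T\cap T')&=|A(J)\setminus(X\cup A(T\cap T'))|-(1-t)a(J).
\end{aligned}
$$

Comparing the two lines gives

$$E_{t'}(X',T\cup T')-E_{t'}(X',T')\le|X\setminus X'|-(t-t')a(J). \tag{8}$$

(a) If $t=t'$ and $X\subseteq X'$, then (8) shows that $T\cup T'$ is a minimizer for $X'$. Taking $X'=X$ gives a largest minimizer, and taking $X'=Y$ gives monotonicity.

(b) We have $E_t(X+j,\cdot)\ge E_t(X,\cdot)$, with equality at $T_t(X)$. So $T_t(X)$ is a minimizer for $X+j$, and every minimizer for $X+j$ is a minimizer for $X$.

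(c) Let $T=T_{4\delta}(X+j)$. If $j\notin A(T)$, then $R_{4\delta}(X)\le E_{4\delta}(X,T)=R_{4\delta}(X+j)-1$, contrary to the hypothesis. It therefore suffices to show $T\subseteq T_t(X)$ for $t\le3\delta$. Apply (8) to the pairs $(X+j,4\delta)$ and $(X,t)$, with $T'=T_t(X)$. If $J\ne\emptyset$, the right side is at most $1-\delta a(J)\le0$. Then $T\cup T'$ is a minimizer larger than $T_t(X)$, a contradiction.

(d) The map $t\mapsto R_t(X)$ is a minimum of finitely many affine functions. Its derivative is $a(T_t(X))$ except at finitely many points. The integral thus equals $R_{3\delta}(j\mid X)-R_{2\delta}(j\mid X)\le1$. ∎

By (a), $z^t$ is monotone on light sets, and so are $P$ and $Q$. By (5), $T_t(\emptyset)=\emptyset$. Hence $H$ is normalized and monotone.

**Lemma 8.** *If $X+j$ is light, then $P(j\mid X)\le7$.*

*Proof.* Define

$$Z(X,T)=\sum_{s\in T}\big|A_s\cap(X\cup A(T\setminus\{s\}))\big|,\qquad \nu(X,T)=|X|+a(T)-|X\cup A(T)|.$$

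Consider a coordinate lying in exactly $c$ of the sets $A_s$, $s\in T$. If it belongs to $X$, it contributes $c$ to both $Z$ and $\nu$. Otherwise, it contributes $c\,\mathbf 1[c\ge2]$ to $Z$ and $\max(c-1,0)$ to $\nu$. Raising $c$ by one therefore raises the first contribution by at most twice as much as the second. So, for $T\subseteq T'$,

$$Z(X,T')-Z(X,T)\le2\big[\nu(X,T')-\nu(X,T)\big]. \tag{9}$$

The same description gives $Z(X+j,T')-Z(X,T')\le1$.

Take $T=T_t(X)$ and $T'=T_t(X+j)$. Since $E_t(X,T)=|X|-\nu(X,T)+t\,a(T)$, optimality of $T$ gives $\nu(X,T')-\nu(X,T)\le t[a(T')-a(T)]$. Using $\partial_s\widehat F\le a_s$ and the monotonicity of $z^t$, we get

$$\widehat F(z^t(X+j))-\widehat F(z^t(X))\le Z(X+j,T')-Z(X,T)\le1+2t\,[a(T')-a(T)].$$

Averaging over $t\in[2\delta,3\delta]$ and applying Lemma 7(d) bounds this by $1+6=7$. ∎

**Diminishing returns.** Let $X\subseteq Y$ and $j\notin Y$. We may assume $H(Y)<B$, since otherwise $H(j\mid Y)=0$. Then $Y$ is light and $R_{4\delta}(Y)<B/\kappa$. Hence $R_{4\delta}(Y+j)\le B+1\le2B$, so $Y+j$ and all its subsets are light. By (7), it suffices to prove $Q(j\mid X)\ge\alpha Q(j\mid Y)$.

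*— Case 1: $R_{4\delta}(j\mid X)=1$.* By Lemma 8 and the choice of $\kappa$,

$$Q(j\mid X)\ge\kappa\ge\alpha(\kappa+7)\ge\alpha Q(j\mid Y).$$

*— Case 2: $R_{4\delta}(j\mid X)<1$.* Applying (6) to minimizers for $X+j$ and $Y$ gives $R_{4\delta}(j\mid X)\ge R_{4\delta}(j\mid Y)\ge0$. It remains to treat $P$.

Take $s$ from Lemma 7(c), and fix $t\in[2\delta,3\delta]$. We have $j\in A_s$ and $s\in T_t(X)\subseteq T_t(Y)$. By Lemma 7(b), adding $j$ changes neither decoded set.

If another member of $T_t(Y)$ covers $j$, then $z^t(Y+j)=z^t(Y)$. The integrand of $P$ then gains zero at $Y$, and a nonnegative amount at $X$.

Otherwise, $s$ is the only member that covers $j$, in both $T_t(X)$ and $T_t(Y)$. Both decoded vectors then increase by exactly $e_s/a_s$. The integrand gains $\partial_s\widehat F(z^t(X))/a_s$ at $X$ and $\partial_s\widehat F(z^t(Y))/a_s$ at $Y$. By (3), the first is at least $\alpha$ times the second.

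Integrating over $t$ gives $P(j\mid X)\ge\alpha P(j\mid Y)$.

**Accuracy.** Let $a(S)\le B$ and $X=A(S)$. Then $R_t(X)\le E_t(X,S)\le t\,a(S)$, so $X$ is light. Put $T=T_t(X)$. The set $T\cup S$ is feasible and costs no more than $T$, so $S\subseteq T$. Hence $z_s^t(X)=1$ for $s\in S$. By (5), $a(T)\le\frac t{t-\delta}a(S)\le2a(S)$.

For $s\in T\setminus S$, we have $X\subseteq A(T\setminus\{s\})$. Therefore (9) and (4) give

$$\sum_{s\notin S}a_sz_s^t(X)\le Z(\emptyset,T)\le2\nu(\emptyset,T)\le2\delta a(T)\le4\delta a(S).$$

It follows that $F(S)\le P(X)\le F(S)+4\delta a(S)$. Also, $0\le\kappa R_{4\delta}(X)\le4\kappa\delta a(S)$. Truncating at $B\ge F(S)$ does not increase the error. ∎

### B.4 Proof of Proposition 5

Set $\kappa=0$ if $\alpha=1$. Put

$$\delta=\frac\eta{8(\kappa+1)},\qquad L=\frac{8kW}\delta,\qquad D=\Big\lceil\frac{2+\ln(n/k)}\delta\Big\rceil,\qquad d=\Big\lceil\frac{e^2DL}\delta\Big\rceil.$$

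Then $d=O(\delta^{-3}kW\log(en/k))$.

We use the standard random construction of an expander. Each of $nW$ *units* draws $D$ independent uniform points of $[d]$. Fix $\ell\le L$ units. Each of their $D\ell$ draws repeats an earlier one with conditional probability at most $D\ell/d$. By the Chernoff bound, the probability of at least $\delta D\ell$ repeats is at most

$$\Big(\frac{eD\ell}{\delta d}\Big)^{\delta D\ell}\le\Big(\frac\ell{eL}\Big)^{\delta D\ell}.$$

There are at most $(enW/\ell)^\ell$ choices of the units. Moreover,

$$(eL/\ell)^{\delta D}\ge(eL/\ell)\,e^{\delta D-1}\ge e\cdot enW/\ell.$$

The total failure probability is thus at most $\sum_{\ell\ge1}e^{-\ell}<1$. Fix an outcome in which any $\ell\le L$ units draw at least $(1-\delta)D\ell$ distinct points.

Give each element $s$ its own $v_s$ units, and let $A_s$ be the set of their points. Then $Dv_s/2\le a_s\le Dv_s$, so $a_s\ge1/\delta$. Take $B=DkW$. A feasible $T$ owns at most $4\tau/D=L$ units, so $|A(T)|\ge(1-\delta)a(T)$. Hence (4) holds for the function $DF/2$.

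Every $S$ with $|S|\le k$ has $a(S)\le B$. Apply Proposition 3 or 4 and multiply the resulting function by $2/D$. Its values lie in $[0,2kW]$, and its error is at most $8(\kappa+1)\delta\sum_{s\in S}v_s=\eta\sum_{s\in S}v_s$. ∎

### B.5 Proof of the upper bound in Theorem 2(ii)

Elements with $F(\{s\})=0$ have zero gain everywhere. We give them the zero feature and ignore them. For the others, let $\ell_s=\lceil\log_2(F(\{s\})/\alpha)\rceil$, so that $F(s\mid S)\le2^{\ell_s}$. Set

$$\eta=\frac{\alpha\epsilon^2}{8k},\qquad g=\lceil\log_2(1/\eta)\rceil,\qquad b=\lceil\beta g\rceil,\qquad
\beta=\begin{cases}2/\epsilon+7,&\alpha<1,\\1/\epsilon+7,&\alpha=1.\end{cases}$$

For a nonempty $S$ with $|S|\le k$, write $\ell^*=\max_{s\in S}\ell_s$ and $\Delta=\eta k2^{\ell^*}$. Since $F(S)\ge\alpha2^{\ell^*-1}$, we have $4\Delta\le\epsilon^2F(S)$.

**Windows.** For $p\in\mathbb Z$, let $V_p=\{s:p\le\ell_s<p+b\}$. Each element lies in exactly $b$ windows. Define

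$$\widetilde F(S)=\frac1b\sum_pF(S\cap V_p).$$

Let $S'=\{s\in S:\ell_s>\ell^*-g\}$. Passing from $S$ to $S'$ lowers each of $F$ and $\widetilde F$ by at most $k2^{\ell^*-g}\le\Delta$. At least $b-g$ windows contain $S'$, and at most $b+g$ windows meet it. Hence

$$(1-1/\beta)F(S)-\Delta\le\widetilde F(S)\le(1+1/\beta)F(S)+\Delta. \tag{10}$$

The windows in each residue class modulo $b$ partition the elements. If $\alpha=1$, subadditivity therefore gives $\widetilde F(S')\ge F(S')$, and the lower bound in (10) improves to $F(S)-\Delta$.

**Sharing coordinates.** For each nonempty window, apply Proposition 5 to $2^{-p}F$ restricted to $V_p$, with $v_s=2^{\ell_s-p}$ and $W=2^b$. Multiply the result by $2^p$ and lift it. We obtain sets $A_s^p\subseteq[d_0]$ and a smooth $\alpha$-link $\Phi_p$ with values in $[0,k2^{p+b+1}]$. Here $d_0=O_\alpha(\eta^{-3}k2^b\log(en/k))$.

Use $2b$ blocks of $d_0$ coordinates, and write $x^{[p]}$ for the block of $x$ with index $p\bmod2b$. For each window $V_p$ containing $s$, put $m(s)^{[p]}=\mu^p\mathbf 1_{A_s^p}$. The other blocks of $m(s)$ are zero. The number $\mu>1$ is chosen below. The function

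$$\Phi(x)=\frac1b\sum_{p:V_p\ne\emptyset}\Phi_p\big(\mu^{-p}x^{[p]}\big)$$

is a smooth $\alpha$-link. We compare $G(S)=\Phi(m(S))$ with $\widetilde F(S)$ term by term.

If $p>\ell^*-2b$, then no higher window in the same block meets $S$. As $\mu\to\infty$, the argument of $\Phi_p$ therefore tends to $\sum_{s\in S\cap V_p}\mathbf 1_{A_s^p}$. In the limit, these terms contribute an error of at most

$$\frac\eta b\sum_p\sum_{s\in S\cap V_p}2^{\ell_s}\le\Delta.$$

There are finitely many sets and nonempty windows. So we can fix $\mu$ for which this error is at most $2\Delta$ for every $S$.

If $p\le\ell^*-2b$, then $\Phi_p$ and $F(S\cap V_p)$ both lie in $[0,k2^{p+b+1}]$. These terms contribute an error of at most $4k2^{\ell^*-b}/b\le\Delta$.

**Final bounds.** Combining these estimates with (10) gives

$$1-1/\beta-\epsilon^2\le G(S)/F(S)\le1+1/\beta+\epsilon^2,$$

and the lower bound is $1-\epsilon^2$ when $\alpha=1$. Since $\epsilon\le1/20$, our choice of $\beta$ satisfies $1/\beta+\epsilon^2\le\epsilon/(2+\epsilon)$ for $\alpha<1$, and $1/\beta\le\epsilon-2\epsilon^2-\epsilon^3$ for $\alpha=1$. In both cases, the ratio of the upper bound to the lower bound is at most $1+\epsilon$. Rescaling $\Phi$ gives the required model. Its dimension is $2bd_0=O_{\alpha,\epsilon}(k^{\beta+5}\log(en/k))$. ∎

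## C Proofs of the results in Section 4

Telescoping and (2) give the following inequality for nonnegative vectors:

$$\Phi(w_1+\dots+w_r\mid x)\le\frac1\alpha\sum_{i=1}^r\Phi(w_i\mid x_i)\quad\text{if }x_i\le x+w_1+\dots+w_{i-1}\text{ for all }i. \tag{11}$$

### C.1 Proof of Lemma 6

Let $\Gamma$ be the finite set of all coordinate values of points of $\mathcal X$, and let $\xi=\alpha\gamma/d$. Given $x\in\mathcal X$, start from $y^0=0$. For $j=1,\dots,d$, set

$$n_j=\big\lfloor\Phi(x_je_j\mid y^{j-1})/\xi\big\rfloor,\qquad y_j=\min\{t\in\Gamma:\Phi(te_j\mid y^{j-1})\ge n_j\xi\},$$

and $y^j=y^{j-1}+y_je_j$. The vector $y=y^d$ satisfies $y\le x$ and is determined by $(n_1,\dots,n_d)$.

We have $\xi\sum_jn_j\le\Phi(y)\le L$. So the number of possible vectors $y$ is at most

$$\binom{d+\lfloor L/\xi\rfloor}{d}\le\big(e(1+L/(\alpha\gamma))\big)^d.$$

Finally, $\Phi((x_j-y_j)e_j\mid y^j)<\xi$ for each $j$. By (11), $\Phi(x)-\Phi(y)\le d\xi/\alpha=\gamma$. ∎

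### C.2 Proof of the lower bound in Theorem 2(i)

**A code.** Put $q=\lfloor k/2\rfloor+1\ge2$ and $u=n/(4k)\ge256$. A random $k$-set shares at least $q$ elements with a fixed $k$-set with probability at most $\binom kq(k/n)^q\le u^{-q}$. Greedy selection therefore gives a family $\mathcal C$ of $M\ge u^q$ sets of size $k$, with pairwise intersections of size at most $k/2$. Note that $n\le8qu\le u^{3q/4}\le M^{3/4}$.

**The targets.** For $\mathcal B\subseteq\mathcal C$, define

$$F_{\mathcal B}(S)=\min_{C\in\mathcal B\cup\{\emptyset,V\}}f_C(S),\qquad f_C(S)=|S\setminus C|+\rho(C),$$

where $\rho(\emptyset)=0$, $\rho(V)=k$, and $\rho(C)=3k/4$ for $C\in\mathcal B$. This function is normalized and monotone, and its singleton values are $1$.

To check submodularity, let $X,Y\subseteq V$. If $C\subseteq C'$, an elementwise comparison gives

$$f_C(X)+f_{C'}(Y)\ge f_C(X\cap Y)+f_{C'}(X\cup Y).$$

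The case $C'\subseteq C$ is symmetric. Otherwise, $C$ and $C'$ are distinct members of $\mathcal B$, and

$$f_C(X)+f_{C'}(Y)\ge|X\cap Y|-k/2+3k/2=f_\emptyset(X\cap Y)+f_V(X\cup Y).$$

So $F_{\mathcal B}$ is submodular, and hence $\alpha$-submodular. It equals $3k/4$ on $\mathcal B$ and $k$ on $\mathcal C\setminus\mathcal B$.

**Counting.** Suppose that every $F_{\mathcal B}$ has a model of dimension $d$ with the required error. Since $\epsilon\le1/20$, this model is at most $0.8k$ on $\mathcal B$, and lies in $[0.95k,2k]$ on $\mathcal C\setminus\mathcal B$.

Apply Lemma 6 to $\{m(C):C\in\mathcal C\setminus\mathcal B\}$, with $L=2k$ and $\gamma=k/10$. Put $\Lambda=e(1+20/\alpha)$ and $r=\lfloor\Lambda^d\rfloor$. Keep only the points of $\mathcal Y$ with $\Phi\ge0.85k$, and pad the list with points that lie below no $m(C)$. We obtain $y^1,\dots,y^r$ such that, for $C\in\mathcal C$,

$$C\notin\mathcal B\iff m(C)\ge y^i\text{ for some }i.$$

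Thus $\mathcal B$ is determined by the truth values of $Mrd$ fixed homogeneous linear inequalities in the $(n+r)d$ entries of $m$ and the $y^i$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$. So the Sauer–Shelah lemma bounds the number of truth patterns by $(Mrd+1)^{(n+r)d}$. There are $2^M$ choices of $\mathcal B$, and hence

$$M\le(n+r)\,d\log_2(Mrd+1).$$

If $\Lambda^d\le M^{3/4}$, the right side is $O(M^{3/4}\log^2M)$, so $M$ is bounded by an absolute constant. Otherwise, $d\ge\frac34\log M/\log\Lambda$. Since $d\ge1$, in both cases $d=\Omega_\alpha(\log M)=\Omega_\alpha(k\log(n/k))$. ∎

### C.3 Proof of the lower bound in Theorem 2(ii)

**The target.** Put

$$h=\lfloor\alpha/\epsilon\rfloor-9\ge11,\qquad N=(k-1)^h,\qquad M=\lfloor n/(3N)\rfloor.$$

We have $N\ge2^h\ge h+10\ge\alpha/\epsilon$. Also, $3N\le k^{1/\epsilon}\le\sqrt n$, so $M\ge\lfloor\sqrt n\rfloor$.

Take $M$ disjoint complete $(k-1)$-ary trees of height $h$, each with $N$ leaves. The ground set contains every node, and a twin $\bar u$ of every leaf $u$. This uses at most $3NM\le n$ elements. A node $u$ covers the set $U_u$ of leaves in its subtree, and $\bar u$ covers $\{u\}$. The remaining elements cover nothing.

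Let $F(S)$ be the number of covered leaves minus $1-\alpha$, or zero if no leaf is covered. Every gain of $F$ is between $\alpha$ and $1$ times the corresponding coverage gain. So $F$ is monotone $\alpha$-submodular.

Let $G(S)=\Phi(m(S))$ satisfy $F\le G\le(1+\epsilon)F$ on sets of size at most $k$. For a leaf $u$, write $x_u=m(\bar u)$. A leaf adds no value under $F$ to its twin, and an internal node $u$ adds none to its set of children $\mathrm{ch}(u)$. Hence

$$
\begin{aligned}
&\Phi(x_u)\le(1+\epsilon)\alpha,\quad \Phi(m(u)\mid x_u)\le\epsilon\alpha&&\text{for leaves }u,\\
&\Phi\big(m(u)\mid m(\mathrm{ch}(u))\big)\le\epsilon|U_u|&&\text{for internal nodes }u.
\end{aligned}\tag{12}
$$

**Step 1: each tree has a sparse vector of substantial value.** Fix a tree. Assign each coordinate $j$ to one of its leaves $u$ that maximizes $(x_u)_j$. Let $p_u$ agree with $x_u$ on the coordinates assigned to $u$, and vanish elsewhere. Then $y=\sum_up_u$ dominates every $x_u$ of this tree.

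Starting from $y$, add the features of all nodes of the tree, level by level from the leaves upward. On each of the $h$ internal levels, the numbers $|U_u|$ sum to $N$. By (11) and (12),

$$N-1\le G(\{\text{root}\})\le\Phi(y)+\epsilon N+h\epsilon N/\alpha.$$

Inequality (11) also gives $\Phi(y)\le\frac1\alpha\sum_u\Phi(p_u)$. Using $h\epsilon/\alpha\le1-9\epsilon/\alpha$ and $1/N\le\epsilon/\alpha$, we obtain

$$\frac1{\alpha N}\sum_u\Phi(p_u)\ge1-\frac1N-\epsilon-\frac{h\epsilon}\alpha\ge7\epsilon.$$

Let $D_0=2d/(\epsilon N)$. The vectors $p_u$ have disjoint supports, so at most $\epsilon N/2$ of them have more than $D_0$ nonzero entries. Since $\Phi(p_u)\le2\alpha$, these contribute at most $\epsilon$ to the left side. Hence the tree has a leaf $u$ with

$$p_u\le x_u,\qquad|\operatorname{supp}p_u|\le D_0,\qquad\Phi(p_u)\ge6\alpha\epsilon.$$

Select one such vector from each tree.

**Step 2: distinct leaves share little value.** Let $u\ne u'$ be leaves, and suppose $0\le p\le x_u$ and $p\le x_{u'}$. The vector $x=x_u+x_{u'}-p$ dominates both $x_u$ and $x_{u'}$. By (2), (11) and (12),

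$$
\begin{aligned}
1+\alpha\le G(\{u,u'\})&\le\Phi(x)+2\epsilon\\
&\le\Phi(x_u)+\frac{\Phi(x_{u'})-\Phi(p)}\alpha+2\epsilon\\
&\le(1+\epsilon)(1+\alpha)+2\epsilon-\frac{\Phi(p)}\alpha.
\end{aligned}
$$

Thus $\Phi(p)\le4\alpha\epsilon$.

**Step 3: counting the trees.** Let $D=\min\{d,\lfloor D_0\rfloor\}$. The selected vectors are nonzero, so $D\ge1$. For each set of $D$ coordinates, restrict $\Phi$ to those coordinates. Apply Lemma 6 to the selected vectors supported there, with $L=2\alpha$ and $\gamma=\alpha\epsilon$.

With $\Lambda=e(1+2/(\alpha\epsilon))$, this produces at most $\binom dD\Lambda^D$ points in total. Each selected vector dominates one such point of value at least $5\alpha\epsilon$. By Step 2, different trees use different points. Therefore

$$M\le(e\Lambda d/D)^D\le(e\Lambda d/D_0)^{D_0}.$$

The last inequality holds because $D\le D_0\le\Lambda d$ and $t\mapsto(e\Lambda d/t)^t$ increases on $(0,\Lambda d]$. Taking logarithms gives

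$$d\ge\frac{\epsilon N\ln M}{2\ln(e\Lambda\epsilon N/2)}=\Omega_{\alpha,\epsilon}\Big(\frac{k^h\log n}{\log k}\Big).$$

Since $h>\alpha/\epsilon-10$, the claimed bound follows. ∎

### C.4 Proof of the lower bound in Theorem 2(iii)

Let $F(S)=\max S$, with $F(\emptyset)=0$. This function is monotone submodular. Suppose that a model agrees with it on all sets of size at most two. Let $J_i$ be the union of the supports of $m(1),\dots,m(i)$. Since $F(\{1\})>0$, the set $J_1$ is nonempty.

Fix $i\le n-2$. For $s\le i$, we have $\Phi(m(s)\mid m(i+1))=0$. By (11), $\Phi(w\mid m(i+1))=0$ for every sum $w$ of such vectors $m(s)$, with repetitions allowed. Every nonnegative vector supported in $J_i$ is dominated by such a sum, so it also has zero gain at $m(i+1)$.

However, $\Phi(m(i+2)\mid m(i+1))=1$. So $m(i+2)$ is not supported in $J_i$, and $|J_{i+2}|\ge|J_i|+1$. It follows that $d\ge\lceil n/2\rceil$. ∎
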